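# Temporal Equilibrium Analysis under Partial Visibility: The Complexity of Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational verification asks which temporal properties hold on the Nash equilibria of a multi-agent system. Gutierrez, Najib, Perelli and Wooldridge solve it in 2EXPTIME for deterministic concurrent games with LTL goals and pure strategies, provided that every player sees every action. We determine exactly how far this proviso can be relaxed by hiding variables. A *visibility architecture* says which variables each player writes and which it reads. Players may also make private choices, and the state is not observed.

For every fixed architecture with at least two players, we find the complexity of equilibrium existence and of rational verification on explicitly given games. The problems are undecidable if the architecture has a *masking cycle* or a *derived fork*. Otherwise they are $(h+1)$-EXPTIME-complete or $(h+1)$-EXPSPACE-complete, and finite-state equilibria can be synthesised. Both $h$ and the applicable case are computed from the architecture. Perfect information falls in the first case, with $h=1$. The decidable architectures include some in which the players' observations are incomparable. The undecidable ones include some in which every single deviator faces hierarchically informed opponents.

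## 1. Introduction

Model checking examines all computations of a system. When the components are agents with goals of their own, the relevant computations are those the agents would choose. *Rational verification* therefore restricts attention to the outcomes of Nash equilibria.

Gutierrez, Najib, Perelli and Wooldridge [1] gave a decision procedure for concurrent games with goals in Linear Temporal Logic (LTL). They show that a play is an equilibrium outcome exactly when every deviation of a losing player leads to a position from which the others can punish that player. These positions are found by solving parity games, and the procedure runs in 2EXPTIME.

The argument needs every player to see every action, so that all punishers learn at once who has deviated. Imperfect information is left as future work in [1]. Some restriction is unavoidable, since the general problem is undecidable for three players [2, 3]. Positive results are known for two players [2, 3], hierarchical observation [4], public actions [5] and public signals [6]. They give sufficient conditions, but do not identify the patterns of visibility for which the problem is solvable.

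**Synthesis and Rational Verification.** We study the problems of [1]: whether an equilibrium exists, whether some or every equilibrium satisfies an LTL formula, and how to construct one. Visibility is described as in Reactive Modules games with imperfect information [2]. Theorem 1 gives the complexity of the decision problems for every visibility architecture with at least two players.

**Our Approach.** A player who sees something unexpected may not know who caused it. One strategy must then serve against several possible deviators, which ties their punishments together. We describe these ties by a family of coalitions, called *cells*, computed from the architecture.

If the cells are suitably ordered, they can be eliminated one at a time. Each elimination generalises the step in [1] that replaces punishment strategies by punishment regions. For the lower bounds, we show that deviators can force the other players to relay messages, and so can exploit every cell.

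**Context.** Games are finite, synchronous and deterministic. Strategies are pure and have perfect recall. The lower bounds use the fact that each player may make choices that nobody else sees. Complexity is measured for a fixed architecture and an explicit transition table.

**Structure of the paper.**
- Section 2 gives the background.
- Section 3 states the main theorem and outlines the procedure.
- Sections 4–6 develop the procedure and analyse it.
- Section 7 treats synthesis and verification.
- Section 8 proves the lower bounds.
- Section 9 discusses related work.

## 2. Preliminaries

**Games.** An *architecture* consists of a set $N=\{1,\dots,n\}$ of players, with $n\ge2$, a finite set $X$ of variables, and sets $X_i\subseteq V_i\subseteq X$ for $i\in N$. The sets $X_i$, some of which may be empty, partition $X$. Player $i$ *writes* $X_i$ and *reads* $V_i$.

A *game* on the architecture gives each variable a finite domain, and each player a finite set $H_i$ of *private choices*. Write $\mathrm{Val}(Y)$ for the valuations of $Y\subseteq X$. The actions of $i$ are $\mathrm{Ac}_i=\mathrm{Val}(X_i)\times H_i$, and $\mathrm{Ac}_K=\prod_{i\in K}\mathrm{Ac}_i$. The game also has:

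- a finite set $\mathrm{St}$ of states, labelled by sets of propositions, with an initial state;
- a transition function $\mathrm{St}\times\mathrm{Ac}_N\to\mathrm{St}$;
- an LTL goal $\gamma_i$ for each player.

A *play* is an infinite sequence of action profiles. It satisfies a formula if the path of states that it generates does. A *view* of $i$ is a word in $\mathrm{Val}(V_i)^*$, and a *strategy* $\sigma_i$ maps views to actions. A profile $\sigma$ of strategies generates one play, its *outcome*.

The games of [1] have one variable per player, read by everyone, and no private choices. There, the available actions may depend on the state. We remove this feature by letting an unavailable action stand for a fixed available one. With perfect information every player can compute the state, so the state paths of equilibria do not change.

**Nash equilibrium.** A profile $\sigma$ is a *Nash equilibrium* if, for each $j$ whose goal fails on the outcome, $\gamma_j$ fails on every play in which all other players follow $\sigma$. If $\sigma$ is finite-state, these plays form an $\omega$-regular set. It then suffices to consider finite-state deviations, as in [1].

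Non-Emptiness asks whether an equilibrium exists. Given also an LTL formula $\varphi$, E-Nash asks whether the outcome of some equilibrium satisfies $\varphi$, and A-Nash whether all do.

**Automata.** A *tree* is a map from the finite words over a set of directions to a set of labels. It is *regular* if it has finitely many distinct subtrees. We use these standard facts [15, 16, 17].

- **(A1)** An LTL formula has an equivalent nondeterministic Büchi word automaton of exponential size.
- **(A2)** An alternating parity tree automaton with $s$ states has a nondeterministic equivalent with $2^{\mathrm{poly}(s)}$ states and $\mathrm{poly}(s)$ priorities. The construction treats each letter separately.
- **(A3)** Take a fixed number of nondeterministic parity tree automata with $s$ states and $k$ priorities. Their intersection has such an automaton with $\mathrm{poly}(s)2^{\mathrm{poly}(k)}$ states and $O(k)$ priorities. Emptiness takes time polynomial in $s^k$ and the size of the transition table. If the language is non-empty, a regular member can be computed.
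- **(A4)** Emptiness of alternating parity word automata is decidable in polynomial space, by guessing the word letter by letter.

## 3. A Decision Procedure using Cells

A *route* is a sequence of variables $x_0\dots x_k$ in which the writer of $x_{l+1}$ reads $x_l$ for all $l<k$.

**Definition 1 (Masking).** A variable $y$ *masks* $x$, written $x\rhd y$, if there are a route $x=x_0,\dots,x_k=y$ with $k\ge1$ and a player who reads $y$ but none of $x_0,\dots,x_{k-1}$. A *masking cycle* is a cycle of $\rhd$.

The *inputs* of a coalition $K\subseteq N$ are
$$\partial K=\bigcup_{i\in K}V_i\ \setminus\ \bigcup_{i\in K}X_i .$$
A member $p$ of $K$ *leads* $K$ if $\partial K\subseteq V_p$. A leader can simulate the whole coalition. For $p\in K$, let $K_p$ be the union of all subsets of $K$ that $p$ leads. Let $K^-$ be the set of members of $K$ that do not lead it.

**Definition 2 (Cells).** A family of coalitions is *closed* if

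1. with $K$ it contains $K_p$, for every $p\in K$; and
2. with two coalitions that have a common leader it contains their union.

The *cells* form the least closed family containing $N$ and all sets $N\setminus\{j\}$. A *derived fork* is a cell $K$ with members $p,p'$ such that $p'\notin K_p$ and $p\notin K_{p'}$. An architecture is *orderly* if it has no masking cycle and no derived fork.

**Definition 3 (Height).** A cell $E$ *extends* $K$ if $K\subseteq E$ and $\partial E\subseteq\partial K$. A *chain* is a sequence of cells $K_1,\dots,K_m$ such that, for $l<m$, the set $K_l^-$ is non-empty and $K_{l+1}$ extends it.

The *height* $h$ of an orderly architecture is the greatest length of a chain whose last cell has an input, or $0$ if no cell has one. The architecture is *blind* if it has a chain of length $h+1$.

Lemma 2 below shows that the cells of a chain are distinct. No chain is longer than $h+1$, because $K^-$ is empty when $K$ has no inputs. There are at most $2^n$ cells, so all these notions are computable.

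**Theorem 1.** *Fix an architecture with at least two players.*

1. *If it is not orderly, then Non-Emptiness, E-Nash and A-Nash are undecidable, both for arbitrary and for finite-state strategies.*
2. *If it is orderly, of height $h$, and not blind, they are $(h+1)$-EXPTIME-complete.*
3. *If it is orderly, of height $h$, and blind, they are $(h+1)$-EXPSPACE-complete.*

*In cases 2 and 3, if some equilibrium satisfies $\varphi$, then a finite-state one does, and it can be computed.*

**Examples.** In each example, every player reads its own variable, if it has one.

*Perfect information.* Nothing is masked. The cells are $N$ and the sets $N\setminus\{j\}$, and every member of a cell leads it. So $h=1$ and the architecture is not blind. This gives the 2EXPTIME theorem of [1].

*A dispatcher and its teams.* Each player writes one variable. A dispatcher reads all of them. The other players form at least two teams, and each reads the variables of its team and of the dispatcher. Members of different teams have incomparable observations. Only the dispatcher's variable masks others, and it is not itself masked. The cells are $N$, the sets $N\setminus\{j\}$, and certain unions of whole teams, which are led by all their members. The architecture is orderly of height 2 and not blind, so the problems are 3EXPTIME-complete.

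*A ring.* Three players write $x_1,x_2,x_3$, and each reads the variable of its cyclic predecessor. Any one deviator faces a pipeline, for which distributed synthesis is decidable [9]. Yet $x_1\rhd x_2\rhd x_3\rhd x_1$, so the problems are undecidable.

*A fork that needs two deviators.* Players $j,j',a,b$ write $u,u',x,y$ respectively. Both $a$ and $b$ read $u,u'$. Three further players $i,p,p'$ read $\{x,y\}$, $\{x,u'\}$ and $\{y,u\}$ respectively. There is no masking cycle, and no cell $N\setminus\{k\}$ contains a fork. However, $i$ leads both $(N\setminus\{j\})_i=\{j',i,p\}$ and $(N\setminus\{j'\})_i=\{j,i,p'\}$. In their union, $p$ and $p'$ form a fork.

**The procedure.** For an orderly architecture we decide E-Nash as follows. For each set $L\subseteq N$ of intended losers:

1. Express the equilibrium conditions as constraints on cells (Lemma 4).
2. While some remaining cell has an input, eliminate a cell of greatest rank (Lemmas 2 and 7).
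3. Test whether some play meets the remaining constraints.

The answer is "Yes" if step 3 succeeds for some $L$.

## 4. From LTL Games to Constraints on Cells

We begin with two lemmas about architectures.

**Lemma 1.** *Let $p\in K$.*

(a) *If $p$ leads both $K$ and $K'$, then it leads $K\cup K'$, and $\partial(K\cup K')=\partial K\cap\partial K'$. In particular, $p$ always leads $K_p$.*

(b) *If $p'\in K\setminus K_p$, some route starts in $\partial K$, avoids $V_p$, and ends in a variable read by $p'$.*

(c) *If $y\in\partial K_p\setminus\partial K$, there is a route from $\partial K$ to $y$ on which no variable before $y$ is read by a member of $K_p$.*

*The routes in (b) and (c) can be chosen with at most $|X|$ variables.*

*Proof.* (a) An input of $K$ is read by $p\in K'$. So it is either written in $K'$ or an input of $K'$. The same holds with $K$ and $K'$ exchanged, and the formula follows.

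For (b) and (c), call a route *hidden* if it starts in $\partial K$, avoids $V_p$, and has all its later variables written in $K$. Let $U$ be the set of members of $K$ who read the last variable of a hidden route. We claim that $K_p=K\setminus U$.

Clearly $p\notin U$. An input of $K\setminus U$ lies in $\partial K$ or is written in $U$. If it were outside $V_p$, it would end a hidden route, and its readers in $K$ would all lie in $U$. Hence $p$ leads $K\setminus U$.

Conversely, suppose a member of $K_p$ reads a variable on a hidden route. This variable is outside $V_p$, so it is not an input of $K_p$, and its writer lies in $K_p$. That writer reads the preceding variable. Going backwards, we find that the first variable is written in $K_p$, a contradiction.

This proves the claim and (b). In (c), the writer of $y$ lies in $U$, so we can append $y$ to a hidden route. Shortest such routes repeat no variable. ∎

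**Lemma 2.** *In an orderly architecture:*

(a) *Every cell $K$ has a leader, and $K^-$ is empty or equals $K_p$ for some $p$.*

(b) *The cells can be ranked so that $K_p$, when different from $K$, and every proper extension of $K$ have smaller rank than $K$. Cells without inputs rank below cells with inputs.*

*Proof.* (a) If $p'\in K_p$, then $p$ leads $K_p\cup K_{p'}$. Indeed, the inputs of $K_{p'}$ are read by $p'$, so they are written in $K_p$ or are inputs of $K_p$. Thus $K_{p'}\subseteq K_p$.

As there is no fork, the sets $K_p$ are totally ordered by inclusion. The largest is $K$, so $K$ has a leader. The largest $K_p$ with $p\in K^-$ contains all of $K^-$. It contains no leader $i$, since otherwise $K=K_i\subseteq K_p$.

(b) Let $\mathrm{ht}(x)$ be the length of the longest $\rhd$-path from $x$, and put
$$w(K)=\sum_{x\in\partial K}(|X|+1)^{\mathrm{ht}(x)} .$$
The rank of $K$ is $(w(K),-|K|)$, ordered lexicographically. The claims about extensions and about cells without inputs are immediate.

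If $K_p\neq K$, then $\partial K\setminus V_p$ is non-empty, and none of its variables is an input of $K_p$. By Lemma 1(c), each new input of $K_p$ masks one of these lost inputs. There are at most $|X|$ new inputs, and each has smaller height than the highest lost input. Hence $w(K_p)<w(K)$. ∎

**Definition 4 (Plans).** Fix a profile $\sigma$ and a coalition $K$. For $g\in\mathrm{Val}(\partial K)^*$, the *run of $K$ on $g$* consists of $|g|$ rounds in which the inputs take the values $g$ and the members follow $\sigma$. The *plan* $P_K^\sigma$ is the tree that maps $g$ to the actions of $K$ in the next round.

For $M\subseteq K$, let $\pi_M(g)$ be the sequence of values of $\partial M$ in this run. The run contains the run of $M$ on $\pi_M(g)$, so
$$P^\sigma_K(g)|_M=P^\sigma_M(\pi_M(g)).\tag{1}$$
Any tree $\ell:\mathrm{Val}(\partial K)^*\to\mathrm{Ac}_K$ assigns values to variables along its branches, and so defines $\pi^\ell_M(g)$ in the same way. The plan of $N$ is the outcome.

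**Lemma 3 (Gluing).** *Suppose $i$ leads $K$ and $K'$, and has the same view $v$ in a run of $K$ and in a run of $K'$. Then the run of $K\cup K'$ on $v|_{\partial(K\cup K')}$ contains both runs.*

*Proof.* We use induction on rounds. If the runs agree so far, all members have the same views, and so take the same actions.

Consider an input $y$ of $K$ in this round. In the given run of $K$ it has the value shown in $v$. In the run of $K\cup K'$ there are two cases. If $y$ is an input of $K\cup K'$, it has this value by definition. Otherwise $y$ is written in $K'$ and has the same value as in the given run of $K'$. That value is again the one shown in $v$, since $i$ reads $y$. The inputs of $K'$ are treated symmetrically. ∎

A *constraint system* consists of a closed family $\mathcal F$ of cells, containing $N$, and a parity tree automaton for each $K\in\mathcal F$. A profile *solves* it if each of these plans is accepted by its automaton.

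**Lemma 4.** *For each $L\subseteq N$ one can build a constraint system $\mathcal C_L$ on all cells, using alternating automata with exponentially many states, such that the following holds. A profile is an equilibrium satisfying $\varphi$ if and only if it solves some $\mathcal C_L$.*

*Proof.* Require the plan of $N$ to satisfy $\varphi\wedge\bigwedge_{i\notin L}\gamma_i$. For $j\in L$, require that no sequence of actions of $j$ achieves $\gamma_j$ against the plan of $N\setminus\{j\}$. Impose nothing else. The equivalence is then the definition of equilibrium.

The automaton for $N\setminus\{j\}$ stores a state of the game and a state of the Büchi automaton for $\gamma_j$ from (A1). It branches universally over the actions of $j$ and the Büchi transitions, and moves in the direction determined by the action. It requires that accepting Büchi states occur only finitely often. The automaton for $N$ also comes from (A1). ∎

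## 5. Characterising Nash Equilibria

Assume the architecture is orderly, and fix a constraint system on a family $\mathcal F$. Let $K$ be a cell of greatest rank in $\mathcal F$, and suppose it has an input. By Lemma 2(b), $\mathcal F\setminus\{K\}$ is still closed.

Put $M=K^-$, and let $\mathcal E$ be the set of proper extensions of $K$ in $\mathcal F$. Every leader of $K$ leads every member of $\mathcal E$. So $\mathcal E$ is closed under unions, and it contains $N$. Let the constraint on $K$ be a nondeterministic automaton $\mathcal B$, with states $Q$ and initial state $q_0$.

Fix a profile $\sigma$. We first find the part of the plan of $K$ that is tied to other cells.

**Definition 5.** A cell $E\in\mathcal E$ *covers* $g\in\mathrm{Val}(\partial K)^*$ if, in the run of $E$ on $g|_{\partial E}$, the variables $\partial K$ take the values $g$. A node is *covered* if some member of $\mathcal E$ covers it. The covered nodes form a prefix-closed set. An *exit* is an uncovered child of a covered node.

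**Lemma 5.** *For every covered $g$ there is $E(g)\in\mathcal E$ such that the covers of $g$ are the members of $\mathcal E$ contained in $E(g)$. Moreover $E(\varepsilon)=N$.*

*Let $\vec a=P^\sigma_{E(g)}(g|_{\partial E(g)})$. The covers of a child $gd$ are the cells $E'\in\mathcal E$ with $E'\subseteq E(g)$ such that $d$ agrees with $\vec a$ on $\partial K\setminus\partial E'$.*

*Proof.* Every member of $\mathcal E$ covers the root. Suppose the first statement holds at $g$. A cell $E'$ covers $gd$ exactly when it covers $g$ and its next actions agree with $d$ on $\partial K\setminus\partial E'$. By (1), these actions are $\vec a|_{E'}$. This gives the description of the covers of $gd$.

By Lemma 1(a), $\partial(E'\cup E'')=\partial E'\cap\partial E''$ for $E',E''\in\mathcal E$. So the covers of $gd$ are closed under unions, and under passing to smaller members of $\mathcal E$. If there are any, let $E(gd)$ be their union. ∎

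**Lemma 6.** *Let $i$ lead $K$. If the view of $i$ in the run of $K$ on $g$ also occurs in a run of a cell $K'\in\mathcal F\setminus\{K\}$, then $g$ is covered.*

*Proof.* The view also occurs in a run of $K'_i\in\mathcal F$. Put $E=K\cup K'_i\in\mathcal F$. By Lemma 1(a), $E$ extends both $K$ and $K'_i$. If $E\ne K$, then $E$ covers $g$ by Lemma 3.

Otherwise $K$ extends $K'_i$, so
$$\mathrm{rank}(K)\le\mathrm{rank}(K'_i)\le\mathrm{rank}(K').$$
Since $K\neq K'$, one of these inequalities is strict. This contradicts the choice of $K$. ∎

Below an exit, then, the leaders of $K$ can change their behaviour without affecting any other cell. The members of $M$ may not be free to do so. This suggests the following analogue of a punishment region.

**Definition 6.** A tree $\tau:\mathrm{Val}(\partial M)^*\to\mathrm{Ac}_M$ is *$q$-safe* if $\mathcal B$, started in $q$, accepts some tree $\ell$ with
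$$\ell(g)|_M=\tau(\pi^\ell_M(g))\quad\text{for all }g .$$
For $M=\emptyset$, this just says that $\mathcal B$ accepts some tree from $q$.

A *secure labelling* for $\sigma$ is a map $\rho$ from the covered nodes and the exits to $Q$ such that:

- $\rho(\varepsilon)=q_0$;
- at each covered $g$, the states $\rho(gd)$ form a transition of $\mathcal B$ from $\rho(g)$ on the letter $P^\sigma_K(g)$;
- the parity condition holds on every infinite branch of covered nodes;
- at each exit $g$, the subtree of $P^\sigma_M$ at $\pi_M(g)$ is $\rho(g)$-safe.

**Theorem 2 (Characterisation).**

(a) *If $\mathcal B$ accepts $P_K^\sigma$, then $\sigma$ has a secure labelling.*

(b) *If $\sigma$ has a secure labelling, there is a profile $\sigma'$ such that $\mathcal B$ accepts $P_K^{\sigma'}$, and $P^{\sigma'}_{K'}=P^\sigma_{K'}$ for all $K'\in\mathcal F\setminus\{K\}$. If $\sigma$ and the labelling are finite-state, a finite-state $\sigma'$ can be computed.*

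*Proof.* (a) Restrict an accepting run to the covered nodes and the exits. At an exit $g$, the subtree of $P^\sigma_K$ at $g$ witnesses safety, by (1).

(b) Define a tree $\ell$ that equals $P^\sigma_K$ on covered nodes. At each exit $g$, attach a tree witnessing that the subtree of $P^\sigma_M$ at $\pi_M(g)$ is $\rho(g)$-safe. The labelling $\rho$ and accepting runs on the attached trees together form an accepting run on $\ell$. By construction,
$$\ell(g)|_M=P^\sigma_M(\pi^\ell_M(g))\quad\text{for all }g .\tag{2}$$

For a leader $i$ of $K$, an *exit view* is the view of $i$ in the $\sigma$-run of $K$ on an exit. If a view $v$ has an exit view as a prefix, put $\sigma'_i(v)=\ell(v|_{\partial K})_i$. In all other cases, let $\sigma'$ agree with $\sigma$.

By Lemma 6, no exit view occurs in a $\sigma$-run of another cell of $\mathcal F$. So these runs never reach a modified view, and their plans are unchanged.

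We show that $P^{\sigma'}_K(g)=\ell(g)$ by induction on $|g|$. The members of $M$ still follow $\sigma$, so they play $\ell(g)|_M$ by (2). The view of a leader restricts to $g$ on $\partial K$. If $g$ is covered, this view has no exit view as a prefix, and the leader plays as in $P_K^\sigma(g)=\ell(g)$. Otherwise the view extends an exit view, and the leader follows $\ell$ by definition.

Finally, suppose $\sigma$ and $\rho$ are finite-state. Then all plans are regular, and finite automata recognise the exits and the exit views. Only finitely many pairs of a subtree of $P_M^\sigma$ and a state $q$ arise at exits. For each pair, the witnesses of safety form a non-empty regular tree language, so (A3) supplies a regular witness. With these choices $\ell$ is regular and $\sigma'$ is finite-state. ∎

With perfect information, $K=N\setminus\{j\}$, $M=\emptyset$ and $\mathcal E=\{N\}$. The covered nodes form the equilibrium path, and the exits are the first deviations of $j$. Take for $\mathcal B$ the product of the game with a deterministic parity automaton for $\neg\gamma_j$. The safe states are then the punishment region of $j$, and Theorem 2 gives the punishing-secure condition of [1, Theorem 3].

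## 6. Computing Nash Equilibria

We keep the notation of Section 5. To eliminate $K$, we ask the players to announce a secure labelling through their private choices.

**Lemma 7 (Elimination).** *After enlarging the sets of private choices, one can build a constraint system on $\mathcal F\setminus\{K\}$ that is solvable if and only if the given one is. A finite-state solution of the new system yields, effectively, a finite-state solution of the given one.*

*The new system keeps the old constraints on $\mathcal F\setminus\{K\}$ and adds:*

- *for $M$, if it is non-empty, an alternating automaton with $O(|Q|)$ states;*
- *for each $E\in\mathcal E$, a deterministic automaton with $O(|\mathcal E||Q|)$ states.*

*These use $O(1)$ more priorities than $\mathcal B$.*

*Proof.* Choose a leader $i$ of $K$. Add to its private choice a table
$$\theta:\mathrm{Val}(\partial K)\to(\mathcal E\cup\{\bot\})\times Q .$$
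If $M\neq\emptyset$, choose a leader $p$ of $M$, and add to its private choice a set $Z\subseteq\mathrm{Val}(\partial M)\times Q$. If $M=\emptyset$, let $Z$ be the fixed set of pairs whose state accepts some tree.

The old automata ignore these new components. For $d\in\mathrm{Val}(\partial K)$ and actions $\vec a$ of a coalition containing $K$, let $e(d,\vec a)$ be the resulting valuation of $\partial M$.

*The constraint on $M$.* Whenever $(e,q)$ belongs to the set $Z$ at a node $u$, the subtree at $ue$ must be $q$-safe.

Safety is recognised by an alternating automaton with states $Q$. In state $q$, reading $\vec b\in\mathrm{Ac}_M$, it guesses $\vec a\in\mathrm{Ac}_K$ extending $\vec b$ and a transition $(q_d)_d$ of $\mathcal B$ from $q$ on $\vec a$. For every $d$, it then sends $q_d$ in direction $e(d,\vec a)$. A winning strategy in its acceptance game is exactly a tree $\ell$ as in Definition 6, together with an accepting run. One further state visits all nodes and launches these checks.

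*The constraint on $E\in\mathcal E$.* Along each branch, the directions and labels determine valuations $d_0,d_1,\dots$ of $\partial K$ and tables $\theta_0,\theta_1,\dots$. Starting from $(E_0,q_0)=(N,q_0)$, put $(E_{t+1},q_{t+1})=\theta_t(d_t)$. We require $q_0q_1\dots$ to satisfy the parity condition of $\mathcal B$.

Whenever $E_t=E$, we also require the following, where $\vec a$ is the current label.

1. For each $d$, the first component of $\theta_t(d)$ is the largest $E'\in\mathcal E$ contained in $E$ such that $d$ agrees with $\vec a$ on $\partial K\setminus\partial E'$. It is $\bot$ if there is no such $E'$.
2. The second components of $\theta_t$ form a transition of $\mathcal B$ from $q_t$ on $\vec a|_K$.
3. If $\theta_t(d)=(\bot,q)$, then $(e(d,\vec a),q)\in Z$.

A deterministic automaton checks this by storing $(E_t,q_t)$.

*From the given system to the new one.* Let $\sigma$ be a solution. By Theorem 2(a), it has a secure labelling $\rho$. At a view $v$ for which $g=v|_{\partial K}$ is covered, let $i$ announce
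$$\theta(d)=(E(gd),\rho(gd)),$$
where $E(gd)=\bot$ at exits. At other views its table is arbitrary. At a view $v$, let $p$ announce all pairs $(e,q)$ such that the subtree of $P^\sigma_M$ at $(v|_{\partial M})\,e$ is $q$-safe.

Private choices change no view. So the old constraints still hold, and the new ones hold by Lemma 5 and Definition 6.

*From the new system to the given one.* Take a solution. Starting from $(N,q_0)$, the tables in its plan of $K$ assign a pair $(\widehat E(g),\rho(g))$ to each node $g$. By (1), this is the pair that the constraint on any cover of $g$ computes there.

We claim that $\widehat E(g)=E(g)$ on covered nodes. This holds at the root. If it holds at $g$, then the constraint on $E(g)$ enforces conditions 1–3 at $g$. By condition 1 and Lemma 5, the claim holds at the covered children of $g$, and the exits below $g$ receive $\bot$.

Condition 2 now gives the transitions required of $\rho$. Condition 3 and the constraint on $M$ give safety at exits. On an infinite branch of covered nodes, the cells $E(g)$ decrease and so stabilise. The limit cell covers the whole branch, and its constraint ensures the parity condition.

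Thus $\rho$ is secure for the profile obtained by erasing the announcements. It is finite-state if the solution is. Theorem 2(b) completes the proof. ∎

We apply Lemma 7 until no remaining cell has an input. The remaining plans are then projections of the outcome. Every play is the outcome of a profile whose actions depend only on time. So step 3 of the procedure is an emptiness test for word automata, and the procedure is correct.

**Complexity.** Write $\exp_k$ for a $k$-fold exponential of a polynomial in the input size. The polynomial may depend on the architecture.

Let $\mu(K)$ be the length of the longest chain ending in $K$. Then $\mu(K^-)>\mu(K)$ when $K^-\ne\emptyset$, and $\mu(E)\ge\mu(K)$ for every extension $E$ of $K$. We claim that, when $K$ is eliminated, $\mathcal B$ can be taken to have $\exp_{\mu(K)+1}$ states and $\exp_{\mu(K)}$ priorities.

By induction, the constraint on $K$ is an intersection of boundedly many automata of two kinds:

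- alternating automata with $\exp_{\mu(K)}$ states, coming from Lemma 4 or from a cell $K'$ with $(K')^-=K$;
- deterministic automata with $\exp_{\mu(K)+1}$ states and $\exp_{\mu(K)}$ priorities, coming from cells that $K$ extends.

The claim follows from (A2) and (A3). The same description applies to the cells left at the end.

Suppose the architecture is not blind. Then $h\ge1$, and $\mu\le h$ for all cells. A set $Z$ is added only when $K^-\neq\emptyset$, and then $\mu(K)\le h-1$. So the sets $Z$ and the tables $\theta$ have at most $\exp_h$ bits. There are polynomially many directions. All alphabets and transition tables therefore have size $\exp_{h+1}$, and the procedure runs in time $\exp_{h+1}$.

Suppose the architecture is blind. Cells with inputs still have $\mu\le h$. The constraints left at the end are therefore alternating word automata with $\exp_{h+1}$ states, and we apply (A4) to their intersection.

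A letter may now have $\exp_{h+1}$ bits, so we recompute transitions on demand. This involves enumerating letters and transitions of earlier automata, with recursion depth at most the number of cells. Everything fits in space $\exp_{h+1}$.

This proves the upper bounds of Theorem 1 for E-Nash.

## 7. Synthesis and Verification

If the final emptiness test succeeds, it yields an ultimately periodic play, and hence a finite-state solution of the last constraint system. Applying Lemma 7 backwards gives a finite-state solution of $\mathcal C_L$. By Lemma 4, this is an equilibrium satisfying $\varphi$. In particular, on orderly architectures the answers are the same for arbitrary and for finite-state strategies.

Non-Emptiness is E-Nash with $\varphi=\top$. A-Nash for $\varphi$ is the complement of E-Nash for $\neg\varphi$, and the procedure supplies a counterexample when it fails. The classes in Theorem 1 are closed under complement. It therefore remains to prove the lower bounds for Non-Emptiness.

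## 8. Lower Bounds

A *specification* is a property of infinite words, given by a deterministic transition system that reads the word and an LTL formula on its states. A profile *enforces* specifications $(\psi_j)_{j\in N}$ if, for each $j$, every play in which all other players follow the profile satisfies $\psi_j$.

**Lemma 8.** *From $(\psi_j)$ one can build in polynomial time a game on the same architecture that has an equilibrium if and only if some profile enforces $(\psi_j)$. The same equivalence holds for finite-state profiles.*

*Proof.* The game runs the transition systems in parallel. In round 0, each player $j$ also chooses privately whether to *challenge*, and a number $c_j$ modulo $n$. Player $j$ wins in two cases:

- $j$ is the only challenger and $\psi_j$ fails;
- there are at least two challengers and $\sum_k c_k\equiv j\pmod n$.

If there is exactly one challenger, any other player loses, and can win by challenging with a suitable number. If there are more, some player loses, and can win by changing its number. So in an equilibrium nobody challenges and everybody loses. Such a profile is an equilibrium exactly when no $j$ can falsify $\psi_j$. ∎

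For undecidability, fix a deterministic Turing machine with a one-way infinite tape. Let $C_t\in\Sigma^\omega$ be its configuration after $t$ steps on the empty input, with halting configurations repeated forever. There is a map $F$ on $\Sigma^\omega$ with $F(C_t)=C_{t+1}$ in which each output letter depends on three neighbouring input letters.

If the machine halts, there are finitely many words $C_t$, all eventually blank. A finite-state strategy can then write $C_t$ in response to a signal at time $t$.

### 8.1 Masking cycles

**Proposition 1.** *If there is a masking cycle, Non-Emptiness is undecidable, for arbitrary and for finite-state strategies.*

*Proof.* Let $y_1\rhd\dots\rhd y_r\rhd y_1$, with indices taken modulo $r$. Let $y_{k-1}\rhd y_k$ be witnessed by a player $p_k$ and a route of $d_k$ steps. Join these routes into a closed route $(x_l)_{l\in\mathbb Z_m}$, where $m=\sum_k d_k$.

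The value of a variable is a set of positions in $\mathbb Z_m$. A player *forwards* if it writes $l+1$ on its variable $x_{l+1}$ exactly when $x_l$ held $l$ in the previous round, and writes nothing else.

Let $\Pi(k,t)$ be the sequence of valuations in which a single pulse appears in round $t$, at the position of $y_k$, and is forwarded forever. If the others forward, the writer of $y_k$ can bring about $\Pi(k,t)$.

This writer is not $p_k$, because it reads the variable preceding $y_k$. It is not $p_{k+1}$, because it reads $y_k$. Moreover, $p_{k+1}$ has the same views in $\Pi(k,t)$ and in $\Pi(k+1,t+d_{k+1})$.

For each $k$, give $p_k$ a private output track $k$ over $\Sigma$. Give $p_1$ also a private flag. Let $w(k,t)$ be the word that $p_k$ writes on track $k$ in $\Pi(k,t)$, from round $t+1$ on.

The specification $\psi_j$ requires all other players to forward. If $j\ne p_1$ and no pulse ever appears, it requires $p_1$ to raise its flag eventually. In $\Pi(k,t)$ with $y_k\in X_j$, it also requires:

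1. $w(k,t)=C_t$ if $t<m$;
2. from round $t+d_{k+1}+1$ on, $p_{k+1}$ writes $F^{d_{k+1}}(w(k,t))$ on track $k+1$;
3. if $k=1$ and the flag was raised by round $t$, then $w(1,t)$ contains the halting state.

Condition 2 compares letters at bounded distance, so these are specifications.

Suppose a profile enforces them. By the equality of views, condition 2 gives
$$w(k+1,t+d_{k+1})=F^{d_{k+1}}(w(k,t)).$$
With condition 1, induction on $t$ gives $w(k,t)=C_t$ for all $k$ and $t$. In the absence of pulses, $p_1$ raises its flag in some round $T$. It does the same in $\Pi(1,T)$, so $C_T$ is halting.

Conversely, suppose the machine halts after $T$ steps. Let everyone forward, and let $p_1$ raise its flag in round $T$. Let $p_k$ write $C_t$ on track $k$ from round $t+1$, where $t$ is the first round in which it sees the pulse at the position of $y_k$. This finite-state profile enforces the specifications. Now apply Lemma 8. ∎

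### 8.2 Routing streams into cells

A *synthesis problem* has input streams $0,\dots,r$ over finite alphabets, processes $c$ with sets $S_c\subseteq\{1,\dots,r\}$, and a specification $\psi$. A *solution* gives the output of each process $c$ at step $t$ as a function of the streams $S_c$ up to step $t$, so that $\psi$ holds for all inputs. No process reads stream 0. We embed such problems, with a fixed number of streams and processes, in games on our architecture.

Put $B=2^n|X|+1$ and $D=2B$. Divide time into blocks of rounds numbered $0,\dots,D$. A *routing* assigns routes, with at most $D$ variables each, to some of the streams $1,\dots,r$.

A routing and inputs determine a *routed play*, as follows. Suppose stream $s$ has route $x_0\dots x_k$ and letter $\xi$ at step $t$. Then, for each $l$, in round $D-1-(k-l)$ of block $t$ the variable $x_l$ holds the packet $(s,\xi,x_l\dots x_k)$. No other packets appear.

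The domain of each variable allows one packet per stream. A player *forwards* if it writes $(s,\xi,y\dots)$ on its variable $y$ exactly when it read $(s,\xi,xy\dots)$ on $x$ in the previous round. Conflicts, which do not arise in routed plays, are resolved by a fixed rule.

In round $D$ of each block, every player privately chooses a letter of stream 0 and an output for each process. A player is a *witness* of $c$ if every stream in $S_c$ is routed through a variable that it reads. Given $\sigma$, the outputs of a player in a routed play are determined by its views, whether or not $\sigma$ generates that play.

For a coalition $K$ and a routed play, consider two conditions.

- **(i)** Any two witnesses in $K$ of a process give the same outputs for it.
- **(ii)** If the streams $1,\dots,r$ are all routed and every process has a witness in $K$, then the inputs and the witnesses' outputs satisfy $\psi$.

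Let $\psi_j$ require all other players to forward. In every routed play whose routes start in $X_j$, let it also require (i) and (ii) for $N\setminus\{j\}$, with stream 0 supplied by $j$. There are boundedly many routings, and one step lasts boundedly many rounds. So $\psi_j$ has polynomial size.

**Lemma 9.**

(a) *If the synthesis problem has a solution, some profile enforces $(\psi_j)$. This profile is finite-state if the solution is.*

(b) *Suppose $\sigma$ enforces $(\psi_j)$, and let $K\neq N$ be a cell. Then (i) and (ii) hold, for all inputs including stream 0, under every routing whose routes start in $\partial K$ and have at most $B$ variables.*

*Proof.* (a) Let everyone forward. A witness of $c$ has seen the current letters of $S_c$ before round $D$, so it can output what the solution prescribes.

(b) The two closure rules produce only $N$ from $N$. So $K$ is derived from the sets $N\setminus\{j\}$ in some number $e\le2^n$ of steps. We prove the claim by induction on $e$, for routes with at most $D-e|X|$ variables.

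For $N\setminus\{j\}$, player $j$ can bring about the routed play with any stream 0. So the claim is part of $\psi_j$.

For $K_p$, take routes starting in $\partial K_p$. By Lemma 1(c), we can prolong them backwards so that they start in $\partial K$, using variables that no member of $K_p$ reads. Packets are timed from the end of the route and show only its remainder. Hence the members of $K_p$ keep their views, their outputs and their status as witnesses. The claim for $K$ applies.

For a union $K\cup K'$ with common leader $i$, the routes start in $\partial K\cap\partial K'$. So the claim holds for both $K$ and $K'$. Player $i$ reads the first variable of each route, so it witnesses every process whose streams are routed. Every other witness agrees with $i$, which gives (i). Then (ii) follows from (ii) for $K$. ∎

**Proposition 2.** *If there is a derived fork, Non-Emptiness is undecidable, for arbitrary and for finite-state strategies.*

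*Proof.* We use the synthesis problem of Pnueli and Rosner [9], in the following form. Process $c\in\{1,2\}$ reads only the binary stream $c$. Let $t_c$ be the first step at which this stream shows 1, and let $w_c$ be the output of $c$ from that step on. We require:

- $w_1=C_0$ if $t_1=0$;
- $w_2=w_1$ if $t_2=t_1$;
- $w_1=F(w_2)$ if $t_1=t_2+1$;
- if stream 1 never shows 1, process 1 eventually raises a flag;
- if the flag is raised before step $t_1$, then $w_1$ contains the halting state.

By induction, any solution has $w_1=C_t$ on input $0^t10^\omega$. So a solution exists only if the machine halts. If it halts, writing $C_{t_c}$ and raising the flag at the halting time gives a finite-state solution.

Let $p,p'$ form a fork in the cell $K$. Then $K\neq N$. By Lemma 1(b), we can route stream 1 from $\partial K$ to a variable read by $p$, avoiding $V_{p'}$. Likewise, we route stream 2 to a variable read by $p'$, avoiding $V_p$.

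The views of $p$ then depend only on stream 1, and those of $p'$ only on stream 2. By Lemma 9(b), any enforcing profile gives a solution, consisting of the outputs of $p$ and $p'$. Lemmas 9(a) and 8 complete the reduction. ∎

### 8.3 Chains

**Lemma 10.** *Fix $h$. Consider synthesis problems with streams $0,\dots,h$ and processes $1,\dots,h$, where process $l$ reads streams $l,\dots,h$.*

(a) *For $h\ge1$, solvability is $(h+1)$-EXPTIME-hard.*

(b) *With a further process $h+1$ that reads nothing, solvability is $(h+1)$-EXPSPACE-hard, for $h\ge0$.*

*Proof.* A *rule* is a set $R$ of triples of letters. Extend each word by blanks at negative positions. A word $x$ is *$m$-correct at $t$* if $(x(t-m),x(t-1),x(t))\in R$.

A rule describes a finite control with a queue of length $m$. The letter $x(t-1)$ holds the control state, $x(t-m)$ leaves the queue, and $x(t)$ enters it. We use two kinds of rule, neither of which depends on $m$.

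The *ruler* rule stays blank for any length of time, possibly forever. It then writes $\mathsf{start}$ and fills the other $m-1$ cells with zeros. It increments this binary counter once per rotation of the queue. At overflow it writes $\mathsf{end}$ once, and afterwards it idles. The distance from $\mathsf{start}$ to $\mathsf{end}$ is a number $f(m)\ge2^m$, for $m\geq2$.

A *machine* rule simulates a Turing machine on a given input, one step per rotation. It has polynomial size. If $m$ exceeds the space used, the correct words encode the branches of the computation. Their letters show existential choices, acceptance and rejection. For both kinds of rule, every correct prefix extends to a correct word.

Let $m_0$ be polynomial in the length of the machine's input, and put $m_{l+1}=f(m_l)$. Write $x_l$ for stream $l$. We call it correct if it is $m_l$-correct for its rule $R_l$, chosen as follows.

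- In (a), $R_0,\dots,R_{h-1}$ are ruler rules. The rule $R_h$ simulates an alternating machine that halts on all branches and uses space less than $m_h$. Such machines capture $(h+1)$-EXPTIME [18].
- In (b), $R_0,\dots,R_h$ are ruler rules. Process $h+1$ outputs a word $x_{h+1}$, whose rule simulates a deterministic machine using space less than $m_{h+1}$.

Say that $x_{l-1}$ *quotes* the letter $\xi$ at step $t$ in either of two cases:

- it shows $\mathsf{end}$ at $t$, and $\xi$ is the letter of $x_l$ at the position of its first earlier $\mathsf{start}$;
- it shows $\mathsf{start}$ at 0 and no $\mathsf{end}$ up to $t$, and $\xi$ is blank.

If $x_{l-1}$ is correct up to $t$, any letter it quotes at $t$ equals $x_l(t-m_l)$. The correct ruler that starts at $\max(0,t-m_l)$ does quote at $t$.

At each step, process $l\le h$ may *object*. Its objection at $t$ is *refuted* if $x_{l-1}$ quotes some $\xi$ at $t$ with $(\xi,x_l(t-1),x_l(t))\in R_l$.

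We also define *alarms*. In (a), process $h$ outputs a bit at each step. There is an alarm when $x_h$ shows rejection and each existential choice so far equals the bit output one step before it. In (b), there is an alarm at $t$ when $x_h$ quotes some $\xi$ with $(\xi,x_{h+1}(t-1),x_{h+1}(t))\notin R_{h+1}$.

If $x_0$ is correct everywhere, the specification $\psi$ requires the following.

> At the first step with an objection or an alarm, if there is one, some process objects, and the objection of least index is not refuted. In (b), moreover, $x_{h+1}$ shows acceptance.

Correctness of $x_0$ is expressed by an LTL formula of polynomial size, using $m_0$ nested next operators. Quotations, objections and alarms are tracked by a transition system of polynomial size.

*Suppose the machine accepts.* Let process $l$ object exactly at the first incorrect position of $x_l$. In (a), process $h$ chooses its bits by an accepting strategy. In (b), process $h+1$ writes the computation.

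Assume $x_0$ is correct, and consider the first step with an objection or an alarm. If nobody objects, all streams are correct so far, and an alarm is impossible. If $l$ is the least objector, then $x_{l-1}$ is correct so far and $x_l$ has an error at this step. So the objection is not refuted.

*Suppose the machine rejects,* and fix any functions for the processes. We first choose a correct $x_h$ that causes an alarm.

- In (a), follow the bits of process $h$, and make the universal choices so as to reach rejection.
- In (b), we may assume that $x_{h+1}$ shows acceptance, since otherwise $\psi$ fails on any correct inputs. Then $x_{h+1}$ is incorrect at some step. Let $x_h$ be the ruler that quotes at that step.

Now proceed for $l=h,\dots,1$. The streams $x_l,\dots,x_h$ determine the first step $t_l$ at which there is an alarm or one of the processes $l,\dots,h$ objects. Let $x_{l-1}$ be the correct ruler that quotes at $t_l$.

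All streams are now correct. Consider the first step with an objection or an alarm. If nobody objects, $\psi$ fails. If $l$ is the least objector, this step is $t_l$. So the objection is refuted, and again $\psi$ fails. ∎

**Proposition 3.** *For an orderly architecture of height $h$, Non-Emptiness is $(h+1)$-EXPTIME-hard if the architecture is not blind, and $(h+1)$-EXPSPACE-hard if it is.*

*Proof.* Apply Lemmas 8 and 9 to the problem of Lemma 10(a) or 10(b), respectively. By Lemma 9(a), it remains to obtain a solution from an enforcing profile. If $h=0$, this is Lemma 9(b) for $N\setminus\{1\}$ and the empty routing.

Let $h\ge1$. Take a chain $K_1,\dots,K_m$ in which $K_h$ has an input, with $m=h+1$ in the blind case and $m=h$ otherwise. Let $i_1$ lead $K_1$. For $l<m$, use Lemma 2(a) to choose $i_{l+1}$ with $K_l^-=(K_l)_{i_{l+1}}$. Then $i_{l+1}$ leads $K_{l+1}$ but does not lead $K_l$.

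We define routings $\beta_l$ of the streams $l,\dots,h$, starting in $\partial K_l$, by downward induction. Let $\beta_{h+1}$ be empty. The routes of $\beta_{l+1}$ start in $\partial K_{l+1}\subseteq\partial K_l^-$. By Lemma 1(c), prolong them backwards to $\partial K_l$, using variables that $i_{l+1}$ does not read. Then route stream $l$ on a single variable of $\partial K_l$. If $l<m$, choose this variable outside $V_{i_{l+1}}$. All these routes have at most $B$ variables.

Under $\beta_l$, the leader $i_l$ witnesses every process $c\ge l$. For $l<m$, player $i_{l+1}$ has the same views under $\beta_l$ as under $\beta_{l+1}$. By (i) for $K_l$, the output of $i_l$ for a process $c>l$ under $\beta_l$ therefore equals the output of $i_{l+1}$ for $c$ under $\beta_{l+1}$.

Consequently, the output of $i_1$ for $c$ under $\beta_1$ equals the output of $i_c$ for $c$ under $\beta_c$. The latter depends only on the streams $c,\dots,h$ up to the current step. By (ii) for $K_1$, these outputs satisfy $\psi$. They form a solution. ∎

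Propositions 1–3 complete the proof of Theorem 1.

## 9. Concluding Remarks and Related Work

We have extended the characterisation and decision procedure of [1] from perfect information to all orderly architectures. No other visibility architecture admits a decision procedure, and on each orderly one the complexity class is optimal.

**Equilibrium Analysis in Multi-Agent Systems.** For perfect information, Kupferman and Shenwald [14] analyse the cost of the game graph and of the goals separately. The bound in [1] is likewise polynomial in the number of states for fixed goals. We claim no such bound under partial visibility.

The closest earlier work is [2], which studies equilibria with visibility sets and separates two players from three, and [4], which proves decidability for hierarchical observation. Nested visibility sets are always orderly. Indeed, $V_{p'}\subseteq V_p$ implies $p'\in K_p$ for $p,p'\in K$, and a variable then has more readers than any variable it masks. The dispatcher example shows that nesting is not necessary.

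In [4, 6], observations are generated by the game graph, and our theorem does not subsume those models. Bouyer and Thomasset [7] let players see their neighbours' actions, but assume public states, goals on those states, and unrestricted messages. Berwanger and Ramanujam [13] study the related task of identifying a deviator.

**Distributed synthesis.** For a single environment, Finkbeiner and Schewe [8] show that synthesis is decidable exactly in the absence of information forks. Our forks in the cells $N\setminus\{j\}$ adapt their notion. The ring and the seven-player example show that testing these cells alone is insufficient for equilibria. Berwanger, Mathew and van den Bogaard [12] allow an information hierarchy to change during a play.

**Automata and logic.** Eliminating the best-informed processes by tree automata goes back to Pnueli and Rosner [9] and Kupferman and Vardi [10]. Our automaton for $q$-safety is an instance of their construction. The additional ingredients here are cells, covers and secure labellings, which handle strategies shared between different deviators.

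The comparison of configurations started at different times comes from [9]. Lemma 10 is in the tradition of the hierarchical lower bounds of [9, 11] and of Stockmeyer's yardsticks [20]. We included a proof to obtain the exact form needed. Lemma 8 is a variant of the matching-pennies reduction of [19].

**Future Work.** Our test for orderliness may inspect exponentially many cells, and we do not know its exact complexity. It would also be useful to add signals generated by the game graph to the classification, and to implement the procedure for architectures of small height.
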